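\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\M{\mathcal{M}}
\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\e{\varepsilon}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{observation}{Observation}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]

\title{Weighted Approach to R\'enyi Entropy\\ of a Family of Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a single source, the weighted R\'enyi entropy, which describes random lossy coding, is known to equal the classical one. We extend this theorem to $n$ sources which share one code. Every random code can be replaced by one partition whose entropy is larger by at most $\ln(1+200\ln n)$, for all the sources and all orders $\alpha\in(0,\infty]$ at once.

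For each fixed order we determine the worst-case loss up to a bounded term as $n\to\infty$. It has three different forms, for $\alpha<1$, $\alpha=1$ and $\alpha>1$, and its leading term is $\min\{\alpha,1\}\ln\ln n$.
\end{abstract}

\section{Introduction.}

Entropy measures the memory needed to store the output of a source. In lossy compression one minimises it over all partitions of the data space which respect a prescribed error \cite{PR}. The R\'enyi entropies \cite{Re} play the same role when the cost of a codeword is exponential in its length \cite{Ca}.

\'Smieja and Tabor introduced the weighted entropy, in which a point may be given its codeword at random. They proved that this freedom does not lower the Shannon entropy \cite{ST1} or the R\'enyi entropy \cite[Theorem 3.1]{ST2}, and \'Smieja \cite{Sm} extended the equality to a general class of entropy functions. In these results the partition is built for one known source. The same is true of the comparisons between partitions and mutual information in \cite{PR,Ko}.

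The aim of this paper is to treat the case when the source is only known to belong to a family of $n$ measures, so that one code has to serve them all. If the measures are nonatomic, randomisation can still be removed at no cost, by the theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW,Ed}. With atoms, the equality fails already for $n=2$. The closest work known to us is that of Larsen, Montasser and Zhivotovskiy \cite{LMZ}, who derandomise a classifier for several distributions and control its error probability. We know of no earlier estimate of the loss of entropy.

Our main result (Theorem \ref{main}) holds for arbitrary probability measures on an arbitrary measurable space. It replaces a random code by one partition which loses at most $\ln(1+200\ln n)$ for every source and every order. For $n=1$ the loss is zero and we recover the theorem of \cite{ST2}. We then show (Theorem \ref{sharp}) that for fixed $\alpha$ and $n\to\infty$ the smallest loss which can be guaranteed is
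\begin{equation}\label{orders}
\begin{cases}
\alpha(\ln\ln n-\ln\ln\ln n)+O(1) & \text{for } \alpha\in(0,1),\\
\ln\ln n-\ln\ln\ln\ln n+O(1) & \text{for } \alpha=1,\\
\ln\ln n+O(1) & \text{for } \alpha\in(1,\infty),\\
\ln\ln n+o(1) & \text{for } \alpha=\infty.
\end{cases}
\end{equation}
Here the partition and the terms $O(1)$ may depend on $\alpha$. Section \ref{secMix} gives consequences for mixtures and for entropy dimension.

As in \cite{ST1,ST2}, we compare entropies through majorisation. We also use Lindenstrauss's extreme point argument \cite{Li}, randomised rounding \cite{RT} (also used in \cite{LMZ}), Campbell's inequality \cite{Ca}, and the familiar device of treating the largest terms of a random sum separately (compare \cite{MS}). The new steps are an approximate majorisation valid for all the sources (Proposition \ref{round}), its conversion into an estimate uniform in $\alpha$ (Proposition \ref{stable}), and the matching bounds of Section \ref{secSharp}.

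\section{Definitions and their meaning in coding.}

Throughout, $(X,\Sigma)$ is a measurable space, a source is a probability measure on it, and logarithms are natural. For a finite or countable probability vector $p$ we put
$$
h_\alpha(p):=\frac{1}{1-\alpha}\ln\sum_j p_j^\alpha\quad\text{for }\alpha\in(0,\infty)\setminus\{1\}.
$$
The limits as $\alpha\downarrow1$ and $\alpha\to\infty$ are $h_1(p):=-\sum_jp_j\ln p_j$ and $h_\infty(p):=-\ln\max_jp_j$.

\subsection{Weighted entropy of one source.}

We recall the setting of \cite{ST2}. The admissible error is given by a family $\Q\subset\Sigma$. A $\mu$-partition is a countable family $\P$ of disjoint measurable sets, called cells, whose union has full measure $\mu$. We write $\P\prec\Q$ if each cell lies in a member of $\Q$. We put $\mu(\P):=(\mu(P))_{P\in\P}$ and $h_\alpha(\mu;\P):=h_\alpha(\mu(\P))$.

In the weighted approach one divides the measure instead of the space: $\mu=\sum_{Q\in\Q}\mathfrak m_Q$, where $\mathfrak m_Q$ is concentrated on $Q$. The equality of the two entropies comes from the following fact.

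\medskip\noindent
Theorem of \'Smieja and Tabor \cite[Proposition 3.2 and the proof of Theorem 3.1]{ST2}. \emph{For each such division there is a $\mu$-partition $\P\prec\Q$ such that $h_\alpha(\mu;\P)\le h_\alpha\big((\mathfrak m_Q(X))_{Q\in\Q}\big)$ for all $\alpha\in(0,\infty)\setminus\{1\}$.}
\medskip

Passing to the limit gives the same for $\alpha=1$ and $\alpha=\infty$.

\subsection{Weighted approach to a family of sources.}

Let $\M$ be a finite nonempty set of sources. An $\M$-partition is a family which is a $\mu$-partition for each $\mu\in\M$. Since the encoder does not know $\mu$, we describe a division by its densities.

\begin{definition}
A \emph{random code} for $(\M,\Q)$ is a finite or countable family of measurable functions $w_j:X\to[0,1]$, attached to distinct sets $Q_j\in\Q$, such that $w_j=0$ outside $Q_j$ and $\sum_jw_j=1$ almost everywhere for each $\mu\in\M$. We put
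$$
\mu w:=\Big(\int w_j\,d\mu\Big)_j,\qquad h^W_\alpha(\mu;w):=h_\alpha(\mu w).
$$
The \emph{classical} and the \emph{weighted R\'enyi entropy} of $\M$ are
$$
H_\alpha(\M;\Q):=\inf_{\P\prec\Q}\max_{\mu\in\M}h_\alpha(\mu;\P),\qquad
H^W_\alpha(\M;\Q):=\inf_w\max_{\mu\in\M}h^W_\alpha(\mu;w),
$$
where $\P$ runs over $\M$-partitions, $w$ over random codes, and $\inf\emptyset=\infty$.
\end{definition}

Thus $x$ is encoded by $Q_j$ with probability $w_j(x)$. For $\M=\{\mu\}$ the Radon--Nikodym theorem shows that these are the entropies of \cite{ST2}. For two sources they may differ.

\begin{example}
Let $X=\{1,2,3\}$ and $\Q=\{\{1,2\},\{2,3\}\}$, and let $\M$ consist of the uniform measures on these two sets. Every $\P\prec\Q$ separates $2$ from $1$ or from $3$, so $H_\alpha(\M;\Q)=\ln2$. Tossing a fair coin at the point $2$ gives both sources the entropy $h_\alpha(\frac34,\frac14)<\ln 2$.
\end{example}

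\begin{problem}\label{problem}
How much entropy is lost when a random code for $n$ sources is replaced by a partition?
\end{problem}

We end with some notation and elementary facts. Whenever the entries of a probability vector $p$ are indexed by $m=1,2,\ldots$, they are arranged in nonincreasing order and padded with zeros. We write $T_p(m):=\sum_{j>m}p_j$, and we denote by $p^{[s]}$ the vector of sums of consecutive blocks of $s$ entries, so that $T_{p^{[s]}}(m)=T_p(sm)$. For $\lambda>0$ and $t\in[0,1]$ let
$$
\psi_\lambda(t):=\lambda^{-1}\ln\big(1+t(e^\lambda-1)\big).
$$

\begin{observation}\label{obs}
\begin{enumerate}
\item[(a)] Merging entries of a vector does not increase $h_\alpha$. Merging them in groups of at most $s$ decreases it by at most $\ln s$.
\item[(b)] If $(f_m)$ is nonnegative and nondecreasing, then
$$\sum_m p_mf_m=f_1+\sum_mT_p(m)(f_{m+1}-f_m).$$
\item[(c)] The function $\psi_\lambda$ is nonnegative and concave, and $\psi_\lambda(t)\le e^\lambda t$. If $\lambda\le1$, then $\psi_\lambda(t)\le t+\lambda t(1-t)$.
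\item[(d)] Let $(u_m)$ be nonnegative, nonincreasing and summable, with $0<u_1\le1$. Put
$$
g_m:=\frac1{m^2}\sum_{j\le m}(2j-1)u_j,\qquad \ell_m:=-\ln g_m .
$$
Then $u_m\le g_m\le1$, $\sum g_m\le2\sum u_m$ and $0\le\ell_{m+1}-\ell_m\le2/m$.
\item[(e)] (Campbell's inequality.) Let $\alpha\in(0,\infty)$ and $\rho:=1/\alpha-1$. With $g,\ell$ as in (d), put $C(p):=\rho^{-1}\ln\sum p_me^{\rho\ell_m}$ if $\rho\neq0$ and $C(p):=\sum p_m\ell_m$ if $\rho=0$. Then $h_\alpha(p)\le C(p)+\ln\sum g_m$.
\end{enumerate}
\end{observation}

\begin{proof}
For $\alpha\neq1,\infty$, (a) holds because $\sum_{i\le s}x_i^\alpha$ lies between $(\sum x_i)^\alpha$ and $s^{1-\alpha}(\sum x_i)^\alpha$. The other two orders follow by passing to the limit. Part (b) is summation by parts.

In (c) the first bound follows from $\ln(1+x)\le x$. For the second, let $\xi\in\{0,1\}$ have mean $t$. Since $e^x\le1+x+x^2$ for $x\le1$, we have $e^{\lambda(\psi_\lambda(t)-t)}=\mathbb Ee^{\lambda(\xi-t)}\le1+\lambda^2t(1-t)$.

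In (d), $g_m$ is an average of $u_1,\ldots,u_m$, and $g_{m+1}$ is an average of $g_m$ and $u_{m+1}$. Hence $u_m\le g_m\le 1$ and $g$ is nonincreasing. As $m^2g_m$ is nondecreasing, $\ell_{m+1}-\ell_m\le2\ln(1+1/m)$. The bound on the sum follows from $\sum_{m\ge j}m^{-2}\le2/(2j-1)$.

Part (e) is Jensen's inequality for $\alpha=1$. For $\alpha<1$ and $\alpha>1$ it follows, respectively, from H\"older's inequalities
$$
\sum p_m^\alpha\le\Big(\sum p_mg_m^{-\rho}\Big)^\alpha\Big(\sum g_m\Big)^{1-\alpha},\quad
\sum p_mg_m^{-\rho}\le\Big(\sum p_m^\alpha\Big)^{1/\alpha}\Big(\sum g_m\Big)^{-\rho}.\qedhere
$$
\end{proof}

\section{Comparison between classical and weighted R\'enyi entropy of a family of sources.}

In this section $|\M|\le n$ and $w$ is a random code for $(\M,\Q)$. We proceed in three steps. We make $w$ constant on countably many pieces, we choose one codeword for each piece, and we estimate the resulting entropies.

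The first step is a form of the Dvoretzky--Wald--Wolfowitz theorem. We include the argument, which follows \cite{Li}.

\begin{prop}\label{pieces}
There are an $\M$-partition $\{A_i\}$ and probability vectors $v(i)=(v_j(i))_j$ such that $A_i\subset Q_j$ whenever $v_j(i)>0$, and
$$
\sum_i\mu(A_i)v_j(i)=\int w_j\,d\mu\quad\text{for all $j$ and all $\mu\in\M$}.
$$
\end{prop}

\begin{proof}
Let $\bar\mu$ be the average of the sources. Consider the sequences $(v_j)$ in $L^\infty(\bar\mu)$ such that $0\le v_j\le1_{Q_j}$, all finite sums of the $v_j$ are at most $1$, and $\int v_jd\mu=\int w_jd\mu$ for all $j$ and $\mu$. Each of them satisfies $\sum v_j=1$ almost everywhere. They form a nonempty convex set, compact in the product of the weak$^*$ topologies. By the Krein--Milman theorem it has an extreme point $v$.

Split $X$ into countably many atoms of $\bar\mu$ and a nonatomic part $X_0$. We claim that almost everywhere on $X_0$ some $v_j$ equals $1$. Otherwise there are $j\ne j'$, $\e>0$ and a set $E\subset X_0$ of positive measure on which $v_j,v_{j'}\ge\e$. Divide $E$ into $n+1$ sets of positive measure. Some nonzero linear combination $f$ of their indicators satisfies $|f|\le\e$ and $\int f\,d\mu=0$ for all $\mu\in\M$. Replacing $(v_j,v_{j'})$ by $(v_j\pm f,v_{j'}\mp f)$ contradicts extremality.

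Thus $v$ is almost everywhere constant on each atom and on each set $X_0\cap\{v_j=1\}$. After removing null sets, these are the required $A_i$.
\end{proof}

For one source, the partition of \cite{ST2} satisfies $T_{\mu(\P)}\le T_{\mu w}$. The next proposition is a substitute for this inequality.

\begin{prop}\label{round}
Let $K\ge1$ be an integer and put
$$
\lambda_m:=\frac{\ln n+2\ln(m+1)}{Km}.
$$
There is an $\M$-partition $\P\prec\Q$ such that, for each $\mu\in\M$, the vectors $q:=\mu w$ and $z:=\mu(\P)^{[K+1]}$ satisfy
\begin{equation}\label{tails}
T_z(m)\le\psi_{\lambda_m}(T_q(m))\quad\text{for all }m\ge1 .
\end{equation}
\end{prop}

\begin{proof}
Take the pieces $A_i$ from Proposition \ref{pieces}. Choose independent labels $J_i$ with laws $v(i)$, and let $\P$ consist of the sets $P_j:=\bigcup_{i:J_i=j}A_i\subset Q_j$.

Fix $\mu$ and $m$, and write $\lambda=\lambda_m$. Number the pieces of positive measure $\mu$ so that $p_i:=\mu(A_i)$ is nonincreasing. Let $I$ be the set of labels of the $m$ largest entries of $q$ (all labels, if there are fewer). Let $\xi_i$ be the indicator of $J_i\notin I$, and let $b_i:=\mathbb E\xi_i$. Then $\sum p_ib_i=T_q(m)$.

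The sequence $\exp\big(\lambda\sum_{i\le N}(\xi_i-\psi_\lambda(b_i))\big)$ is a nonnegative martingale with mean $1$. By the maximal inequality, outside an event of probability at most $e^{-\lambda Km}=1/(n(m+1)^2)$ we have
\begin{equation}\label{prefix}
\sum_{i\le N}\xi_i\le Km+\sum_{i\le N}\psi_\lambda(b_i)\quad\text{for all }N.
\end{equation}
Assume (\ref{prefix}). Obtain $\xi'$ from $\xi$ by changing the first $Km$ ones to zeros (all of them, if there are fewer). Then
$$
\sum_{i\le N}\xi'_i=\max\Big\{0,\sum_{i\le N}\xi_i-Km\Big\}\le\sum_{i\le N}\psi_\lambda(b_i).
$$
Multiply by $p_N-p_{N+1}\ge0$ and sum over $N$. By concavity of $\psi_\lambda$,
$$
\sum_ip_i\xi_i'\le\sum_ip_i\psi_\lambda(b_i)\le\psi_\lambda(T_q(m)).
$$
A piece with $\xi'_i=0$ either has its label in $I$ or is one of the at most $Km$ pieces which were changed. All such pieces therefore lie in at most $(K+1)m$ cells. Hence $T_z(m)\le\sum p_i\xi'_i$, which gives (\ref{tails}) for this $\mu$ and $m$.

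The probability of a failure for some $\mu$ and $m$ is at most $\sum_{m\ge1}(m+1)^{-2}<1$. So some choice of labels works for all of them.
\end{proof}

The Hardy--Littlewood--P\'olya theorem does not apply to (\ref{tails}), because $\psi_\lambda(t)>t$ for $0<t<1$. We replace it by a version which tolerates an error.

\begin{prop}\label{stable}
Let $z,q$ be probability vectors such that
$$
T_z(m)\le T_q(m)+\frac{T_q(m)(1-T_q(m))}{12\sqrt m}\quad\text{for all }m\ge1.
$$
Then $h_\alpha(z)\le h_\alpha(q)+\ln4$ for every $\alpha\in(0,\infty]$.
\end{prop}

\begin{proof}
We may assume that $\alpha<\infty$ and $h_\alpha(q)<\infty$. Put $u_m:=q_m^\alpha/\sum_jq_j^\alpha$ and define $g,\ell,\rho,C$ as in Observation \ref{obs}(d),(e). Then
$$
h_\alpha(z)\le C(z)+\ln2,\qquad C(q)\le h_\alpha(q).
$$
The second inequality holds because $\ell_m\le-\ln u_m$, and substituting $-\ln u_m$ for $\ell_m$ on the support of $q$ turns $C(q)$ into $h_\alpha(q)$. It remains to prove $C(z)\le C(q)+\ln2$.

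Let $f_m:=\int_0^{\ell_m}e^{\rho t}dt$ and $A:=\sum q_me^{\rho\ell_m}\in(0,\infty)$. We have
$$
0\le f_{m+1}-f_m\le\frac2m\max\{e^{\rho\ell_m},e^{\rho\ell_{m+1}}\}.
$$
If $\rho\ge0$, then $T_q(m)e^{\rho\ell_{m+1}}\le A$. If $\rho<0$, then $(1-T_q(m))e^{\rho\ell_m}\le A$. In both cases
$$
T_q(m)(1-T_q(m))(f_{m+1}-f_m)\le 2A/m .
$$
Observation \ref{obs}(b) now yields
$$
\sum z_mf_m\le\sum q_mf_m+\frac A6\sum m^{-3/2}\le\sum q_mf_m+\frac A2 .
$$
For $\rho=0$ this reads $C(z)\le C(q)+\frac12$. For $\rho\ne0$ it reads $\rho^{-1}\sum z_me^{\rho\ell_m}\le\rho^{-1}A(1+\rho/2)$, and so
$$
C(z)\le C(q)+\rho^{-1}\ln(1+\rho/2).
$$
The last term is decreasing in $\rho\geq-1$ and equals $\ln2$ at $\rho=-1$.
\end{proof}

We can now give the first answer to Problem \ref{problem}.

\begin{theo}\label{main}
Let $\M$ consist of at most $n$ sources and let $\Q\subset\Sigma$. For every random code $w$ for $(\M,\Q)$ there is an $\M$-partition $\P\prec\Q$ such that
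$$
h_\alpha(\mu;\P)\le h^W_\alpha(\mu;w)+\ln(1+200\ln n)
$$
for all $\mu\in\M$ and all $\alpha\in(0,\infty]$. Moreover,
$$
H^W_\alpha(\M;\Q)\le H_\alpha(\M;\Q)\le H^W_\alpha(\M;\Q)+\ln(1+200\ln n).
$$
\end{theo}

\begin{proof}
For $n=1$ the first claim is the theorem of \'Smieja and Tabor. Let $n\ge2$, and apply Proposition \ref{round} with $K:=\lceil12(\ln n+2)\rceil$. Since $\ln(m+1)\le\sqrt m$, we have $\lambda_m\le1/(12\sqrt m)$. By Observation \ref{obs}(c), the vectors $z$ and $q$ satisfy the assumption of Proposition \ref{stable}. Together with Observation \ref{obs}(a) this gives
$$
h_\alpha(\mu;\P)\le h_\alpha(z)+\ln(K+1)\le h_\alpha(q)+\ln\big(4(K+1)\big).
$$
Finally, $4(K+1)\le48\ln n+104\le1+200\ln n$.

The upper bound for $H_\alpha$ follows at once. For the lower bound, take an $\M$-partition $\P\prec\Q$, assign to each cell a member of $\Q$ containing it, and merge the cells assigned to the same member. The indicators of the merged cells form a random code, and merging does not increase the entropy.
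\end{proof}

\section{Optimal loss for R\'enyi entropy of order $\alpha$.}\label{secSharp}

We measure the loss in two ways, each time over all spaces, all $\Q$ and all $\M$ with $|\M|\le n$.
\begin{itemize}
\item $\Delta_\alpha(n)$ is the infimum of the numbers $c\ge0$ such that every random code $w$ admits an $\M$-partition $\P\prec\Q$ with $h_\alpha(\mu;\P)\le h_\alpha^W(\mu;w)+c$ for all $\mu\in\M$.
\item $\Gamma_\alpha(n)$ is the supremum of $H_\alpha(\M;\Q)-H^W_\alpha(\M;\Q)$ over the cases with $H^W_\alpha(\M;\Q)<\infty$.
\end{itemize}
Clearly $\Gamma_\alpha(n)\le\Delta_\alpha(n)$. In this section $L:=\ln n$, the order $\alpha$ is fixed, and $n$ is large in terms of $\alpha$. Implied constants depend only on $\alpha$, unless indicated otherwise.

We first improve the bound of Theorem \ref{main} for particular orders.

\begin{prop}\label{upper}
We have
\begin{enumerate}
\item[(i)] $\Delta_\alpha(n)\le\alpha\ln(L/\ln L)+O(1)$ for $\alpha\in(0,1)$,
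\item[(ii)] $\Delta_1(n)\le\ln(L/\ln\ln L)+O(1)$,
\item[(iii)] $\Delta_\infty(n)\le\ln L+o(1)$.
\end{enumerate}
\end{prop}

\begin{proof}
The partitions constructed below do not depend on $\mu\in\M$, and it suffices to estimate their entropy when $h^W_\alpha(\mu;w)<\infty$. Note that $\lambda_m$ is decreasing in $m$.

(i) Put $R:=(L/\ln L)^{1-\alpha}$. We round at random only where no codeword is likely. Let $E$ be the set of points at which some $w_j$ is at least $1/R$, and let $E_j\subset Q_j$ be the set where $j$ is the first such label. On $X\setminus E$ we use the partition given by Proposition \ref{round}, with $K=1$, for the conditional measures $\mu(\,\cdot\,|X\setminus E)$ of those sources for which $\mu(X\setminus E)>0$. Its cells, intersected with $X\setminus E$, and the sets $E_j$ form $\P$.

Fix $\mu$ and put $S:=\sum_j(\int w_jd\mu)^\alpha$. Since $\mu(E_j)\le R\int w_jd\mu$,
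\begin{equation}\label{onE}
\sum_j\mu(E_j)^\alpha\le R^\alpha S .
\end{equation}
Suppose that $a:=\mu(X\setminus E)>0$. Let $q,z$ be the vectors of Proposition \ref{round} for the conditional measure, and let $S':=\sum q_m^\alpha$. Then $a^\alpha S'\le S$. All entries of $q$ are at most $1/R$, so $S'\ge R^{1-\alpha}$.

Let $k:=\lceil2L/\ln R\rceil=O(L/\ln L)$. For $m\ge k$ we have $\lambda_m\le2L/k\le\ln R$, and hence $T_z(m)\le RT_q(m)$. In particular, $z_m=0$ if $m>k$ and $q_m=0$. Apply Observation \ref{obs}(b) with $f_m=0$ for $m\le k$ and $f_m=q_m^{\alpha-1}$ for $m>k$, keeping $f$ constant beyond the support of $q$. We get $\sum z_mf_m\le RS'$, so by H\"older's inequality
$$
\sum_{m>k}z_m^\alpha\le\Big(\sum z_mf_m\Big)^\alpha(S')^{1-\alpha}\le R^\alpha S'.
$$
Also $\sum_{m\le k}z_m^\alpha\le k^{1-\alpha}=O(R)=O(R^\alpha S')$. The cells outside $E$ therefore contribute at most $2^{1-\alpha}a^\alpha\sum z_m^\alpha=O(R^\alpha S)$ to $\sum_P\mu(P)^\alpha$. With (\ref{onE}) we obtain
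$$
h_\alpha(\mu;\P)\le h^W_\alpha(\mu;w)+\frac{\alpha\ln R}{1-\alpha}+O(1),
$$
which is (i).

(ii) Use Proposition \ref{round} with $K=1$, and put $k:=\lceil4L/\ln\ln L\rceil$. For $m\ge k$ we have $\lambda_m\le2L/k\le\frac12\ln\ln L$, so
$$
T_z(m)-T_q(m)\le(e^{\lambda_m}-1)T_q(m)\le\lambda_m\sqrt{\ln L}\;T_q(k).
$$
Apply Observation \ref{obs}(d) to $u_m:=1$ for $m\le k$ and $u_m:=kq_m$ for $m>k$. This sequence is nonincreasing because $q_m\le1/m$. We get $\sum g_m\le4k$, $\ell_m=0$ for $m\le k$, and
$$
\sum q_m\ell_m\le\sum_{m>k}q_m\ln\frac1{kq_m}\le h_1(q)-T_q(k)\ln k .
$$
By Observation \ref{obs}(b),(e),
$$
h_1(z)\le\ln(4k)+h_1(q)+T_q(k)\Big(\sqrt{\ln L}\sum_{m\ge k}\frac{2\lambda_m}{m}-\ln k\Big).
$$
The sum in the bracket is $O(L/k+1)=O(\ln\ln L)$, while $\ln k\sim\ln L$. So the bracket is negative, and $h_1(\mu;\P)\le h_1(q)+\ln(8k)$.

(iii) Use Proposition \ref{round} with $K=\lceil\sqrt L\rceil$, and put $\lambda:=\lambda_1=(L+\ln4)/K$. By (\ref{tails}) for $m=1$,
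$$
z_1\ge1-\psi_\lambda(1-q_1)=-\lambda^{-1}\ln\big(1-q_1(1-e^{-\lambda})\big)\ge q_1\frac{1-e^{-\lambda}}{\lambda}.
$$
The loss is thus at most $\ln\big((K+1)\lambda/(1-e^{-\lambda})\big)=\ln L+o(1)$.
\end{proof}

The following theorem completes the answer to Problem \ref{problem}.

\begin{theo}\label{sharp}
For each fixed $\alpha\in(0,\infty]$, both $\Delta_\alpha(n)$ and $\Gamma_\alpha(n)$ have the form (\ref{orders}) as $n\to\infty$. The lower bounds hold already on finite spaces.
\end{theo}

\begin{proof}
Theorem \ref{main} and Proposition \ref{upper} give the upper bounds for $\Delta_\alpha(n)$. The matching lower bounds for $\Gamma_\alpha(n)$ are proved in Examples \ref{exGrid}, \ref{exShannon} and \ref{exMin}.
\end{proof}

\begin{example}[$\alpha\ne1,\infty$]\label{exGrid}
Let $r,k\ge2$ and $X=\{1,\ldots,rk\}^r$. Let $\Q$ consist of the hyperplanes $\{x:x_s=a\}$, and let $w$ choose one of the $r$ hyperplanes through $x$ uniformly. The sources are the uniform measures on $k$-element subsets of lines parallel to the axes. Their number is
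$$
r(rk)^{r-1}\binom{rk}{k}\le(rk)^r(er)^k.
$$
Each vector $\mu w$ has $r-1$ entries equal to $1/r$ and $k$ entries equal to $1/(rk)$.

Let $\P\prec\Q$ be an $\M$-partition; it covers $X$. For each cell choose a hyperplane $\{x_s=a\}$ containing it, and call $s$ the type of its points. Some type $s$ is shared by at least $|X|/r$ points, so some line in direction $s$ contains $k$ points of type $s$. This line meets each hyperplane $\{x_s=a\}$ once, so the $k$ points lie in different cells. Hence $H_\alpha(\M;\Q)\ge\ln k$.

For $\alpha>1$ take $r=2$ and $k=\lfloor L/2\rfloor$. Then $|\M|\le n$ and $h^W_\alpha(\mu;w)\le\frac{\alpha}{\alpha-1}\ln2$. Thus $\Gamma_\alpha(n)\ge\ln L-O(1)$.

For $\alpha<1$ take $k=\lfloor L/(4\ln L)\rfloor$ and $r=\lceil k^{1-\alpha}\rceil$. Then $\ln|\M|\le4k\ln k\le L$. The sum of the $\alpha$-th powers of the entries of $\mu w$ is at most $2r^{1-\alpha}$, so $h^W_\alpha(\mu;w)\le(1-\alpha)\ln k+O(1)$. Thus $\Gamma_\alpha(n)\ge\alpha\ln(L/\ln L)-O(1)$.
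\end{example}

For Shannon entropy we need two kinds of sources. The first kind forces the partition to use unlikely codewords, and the second kind penalises their use.

\begin{example}[$\alpha=1$]\label{exShannon}
Put
$$
k:=\Big\lfloor\frac{L}{2\ln\ln L}\Big\rfloor,\quad d:=\lceil\ln k\rceil,\quad\e:=1/d,\quad N:=k^{2d}.
$$
Let $X$ be the disjoint union of a grid with $N$ rows and $2dk$ columns and a set $D$ of $N^{d-1}$ points. The family $\Q$ consists of the rows, the columns and the singletons of $D$. The code $w$ sends a point of the grid to its row with probability $1-\e$ and to its column with probability $\e$. It sends a point of $D$ to its singleton.

Write $U_F$ for the uniform measure on $F$. The sources are the measures $U_F$ with $F$ a column, and the measures $(1-\e)U_F+\e U_D$ with $F$ a $k$-element subset of a row. Hence
$$
|\M|\le2dk+N(2ed)^k=e^{(1+o(1))k\ln\ln k}\le n.
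$$
Let $B:=(1-\e)\ln N=\e\ln|D|$. The weighted entropy is at most $B+\ln2$ for the first kind of source, and at most $B+2\ln2+\e\ln k\le B+3$ for the second.

Let $\P\prec\Q$ be an $\M$-partition. Mark a point of the grid if its cell is not contained in a row; the cell is then contained in a column. If some row has $k$ marked points, they lie in different cells. The corresponding source of the second kind then has entropy at least $B+(1-\e)\ln k\ge B+\ln k-1$.

Otherwise the fraction of marked points in the grid is less than $\e/2$, so some column has at least $(1-\e/2)N$ unmarked points. Each of them is the only point of its cell in this column. The uniform measure on the column then has entropy at least $(1-\e/2)\ln N=B+\ln k$.

Consequently $\Gamma_1(n)\ge\ln k-4=\ln(L/\ln\ln L)-O(1)$.
\end{example}

\begin{example}[$\alpha=\infty$]\label{exMin}
Fix $r\ge3$ and put $\theta:=1-1/r-1/r^2$. For large $k$ let $M:=kr^2$ and $X:=\mathbb Z_M^r$. Define hyperplanes, the code and types as in Example \ref{exGrid}. An $s$-diagonal is a set $\{x+t\sum_{i\ne s}e_i:t\in\mathbb Z_M\}$, where $e_i$ are the unit vectors. It lies in one hyperplane $\{x_s=a\}$ and meets each hyperplane $\{x_i=b\}$, $i\neq s$, once. For each $s$, the $s$-diagonals partition $X$.

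A random $k$-element subset of a diagonal lies in a given subset of size at least $(1-1/r)M$ with probability at least $\theta^k$. Draw $\lceil M\theta^{-k}\rceil$ such sets independently. With probability at least $1-2^Me^{-M}>0$, every subset of size at least $(1-1/r)M$ contains one of them. Fix such a collection in every diagonal, and let $\M$ consist of the uniform measures on the chosen sets. Then $h^W_\infty(\mu;w)=\ln r$ and
$$
\ln|\M|\le k\ln(1/\theta)+O_r(\ln k).
$$

For any $\M$-partition $\P\prec\Q$, some type $s$ has at most $|X|/r$ points. So some $s$-diagonal has at most $M/r$ points of type $s$, and one of its chosen sets has none. The points of this set lie in $k$ different cells, whence $H_\infty(\M;\Q)\ge\ln k$. We can take $k=(1-o(1))L/\ln(1/\theta)$ with $|\M|\le n$. Therefore
$$
\liminf_{n\to\infty}\big(\Gamma_\infty(n)-\ln L\big)\ge-\ln\big(r\ln(1/\theta)\big),
$$
and the right side tends to $0$ as $r\to\infty$.
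\end{example}

\section{Mixtures of sources and R\'enyi entropy dimension.}\label{secMix}

The partition behind the upper estimate for a mixture in \cite[Theorem 4.1]{ST2} depends on the weights of the mixture. Theorem \ref{main} lets us replace a given random code without knowing them.

\begin{cor}
Let $w$ be a random code for $(\{\mu_1,\ldots,\mu_n\},\Q)$. The partition $\P$ of Theorem \ref{main} satisfies
$$
h_\alpha(\mu;\P)\le h_\alpha^W(\mu;w)+\ln n+\ln(1+200\ln n)
$$
for every convex combination $\mu=\sum a_i\mu_i$ and every $\alpha\in(0,\infty]$.
\end{cor}

\begin{proof}
By passing to the limit we may assume $\alpha\ne1,\infty$, and we omit the terms with $a_i=0$. Let $y$ and $q$ be the concatenations of the vectors $a_i\mu_i(\P)$ and of the vectors $a_i\mu_iw$, respectively. Then
$$
h_\alpha(y)=\frac1{1-\alpha}\ln\sum_ia_i^\alpha e^{(1-\alpha)h_\alpha(\mu_i;\P)},
$$
and similarly for $q$. Theorem \ref{main} thus gives $h_\alpha(y)\le h_\alpha(q)+\ln(1+200\ln n)$. By Observation \ref{obs}(a), $h_\alpha(\mu;\P)\le h_\alpha(y)$ and $h_\alpha(q)\le h^W_\alpha(\mu;w)+\ln n$.
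\end{proof}

For $\alpha>1$ a loss of order $\ln n$ cannot be avoided here. Indeed, in Example \ref{exGrid} with $r=2$, all sources are mixtures of $n=4k^2$ Dirac measures, and the loss is at least $\frac12\ln n-O_\alpha(1)$. We have not determined the best coefficient of $\ln n$.

Finally, let $X$ be a metric space with $\Sigma$ containing the Borel sets, and let $\mathcal B_\delta$ be the family of closed balls of radius $\delta$. Dividing the last inequalities of Theorem \ref{main} by $-\ln\delta$ shows that randomisation does not change the entropy dimension, even if the number of sources grows quickly with the precision.

\begin{cor}
Let $\M_\delta$ be finite families of sources with $\ln|\M_\delta|\le\delta^{-o(1)}$ as $\delta\to0$. Then, for every $\alpha\in(0,\infty]$, the quotients
$$
\frac{H_\alpha(\M_\delta;\mathcal B_\delta)}{-\ln\delta}\quad\text{and}\quad\frac{H^W_\alpha(\M_\delta;\mathcal B_\delta)}{-\ln\delta}
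$$
have the same upper limit and the same lower limit as $\delta\to0$.
\end{cor}

\end{document}
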